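# Privacy Amplification by Subsampling without Shuffling: Tight Analyses via Tilting and Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running an $\varepsilon$-differentially private mechanism on $m$ random records out of $n$ multiplies $e^\varepsilon-1$ by $m/n$. This guarantee assumes that the sample is unordered or shuffled. We determine what remains of it when the sampled records keep their original order, as they do when one thins a stream or filters a table. The factor becomes $\Theta_\varepsilon(\min\{1,m^\theta/n\})$, where $\theta>1$ solves $\theta-1-\log\theta=\varepsilon$. When $m^\theta/n\to\infty$ amplification vanishes altogether, and for $\varepsilon=1$ this already happens at $m=n^{1/3}$. We also give matching bounds for approximate differential privacy and for samplers that shuffle within short blocks. The lower bounds are attained by locally private mechanisms. A polynomial loss can occur at every position of the dataset, and it occurs even for randomized response on bits.

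## 1 Introduction

A private mechanism becomes more private when it sees only a random part of the data. This principle, known as privacy amplification by subsampling, goes back to Kasiviswanathan et al. (2011) and Li et al. (2012). Balle, Barthe and Gaboardi (2018) gave it a unified treatment in which an amplification problem is specified by a sampling method, a neighbouring relation and a representation of datasets. They work with sets and remark that their bounds carry over to tuples.

For tuples, however, a sampler must also decide in which order to return the records it has chosen. The bounds do carry over if this order is uniformly random. But a sampler that scans a file, applies a mask to an array or forwards selected items of a stream returns a *subsequence* of its input. Many mechanisms are sensitive to order. Examples include mechanisms for continual observation (Dwork et al., 2010) and any local protocol whose reports are logged as they arrive. Does a random subsequence amplify the privacy of such mechanisms?

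In this paper we answer this question up to constant factors. The answer is a power law whose exponent depends on the privacy parameter of the base mechanism. It interpolates between the familiar bound and no amplification at all, although the set of sampled records is uniformly random and is kept secret.

One motivation is to learn how much shuffling an implementation needs. We show that a full-strength pure guarantee requires shuffling blocks that hold a constant fraction of the sample, whereas blocks of size $\log(1/\delta)$ are necessary and sufficient for an approximate guarantee. A second motivation is to understand how a private output can undo the secrecy of the sample. With an unordered sample, an $\varepsilon$-private output changes the odds that a given record was sampled by a factor of at most $e^\varepsilon$. With an ordered sample, comparable factors accumulate over all scales of distance from that record.

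## 2 Problem Statement and Methodology Overview

Datasets are tuples over a universe $\mathcal U$, and $x\simeq x'$ means that $x$ and $x'$ differ in one coordinate. Following Balle et al. (2018), the *privacy profile* of a mechanism $\mathcal M$ is
$$\delta_{\mathcal M}(\varepsilon)=\sup_{x\simeq x'}\sup_E\big(\Pr[\mathcal M(x)\in E]-e^\varepsilon\Pr[\mathcal M(x')\in E]\big).$$
The mechanism is $(\varepsilon,\delta)$-DP if $\delta_{\mathcal M}(\varepsilon)\le\delta$, and $\varepsilon$-DP if $\delta_{\mathcal M}(\varepsilon)=0$. *Randomized response* reports a bit truthfully with probability $p=e^\varepsilon/(1+e^\varepsilon)$. Throughout, $\varepsilon>0$ is fixed and logarithms are natural. All constants, including those hidden in asymptotic notation, depend only on $\varepsilon$.

**Problem Statement.** Let $1\le B\le m\le n$ and $\gamma=m/n$. On input $x\in\mathcal U^n$, the sampler $\mathcal S_B$ draws a uniformly random subset $I=\{s_1<\dots<s_m\}$ of $[n]$ and forms $(x_{s_1},\dots,x_{s_m})$. It cuts this tuple into consecutive blocks of length $B$, the last possibly shorter, and permutes each block uniformly and independently. Thus $\mathcal S_1$ returns a random subsequence, and $\mathcal S_m$ is ordinary sampling without replacement. We call the coordinates of the input *positions* and those of the sample *slots*.

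Given $\mathcal M$ on $\mathcal U^m$, write $\mathcal M^{\mathcal S_B}(x)=\mathcal M(\mathcal S_B(x))$. Let $\eta^*=\eta^*(\varepsilon,\delta,n,m,B)$ be the least $\eta\ge0$ such that, for every universe and every $\varepsilon$-DP mechanism $\mathcal M$,
$$\mathcal M^{\mathcal S_B}\text{ is }(\varepsilon',\gamma\delta)\text{-DP},\qquad\text{where } e^{\varepsilon'}=1+\eta(e^\varepsilon-1).$$
Using the same sampler randomness on both datasets shows that $\eta^*\le1$. For $B=m$ and $\delta=0$, Balle et al. (2018) prove $\eta^*=\gamma$. Our goal is to determine $\eta^*$ in general.

A small example shows that order matters. Take $n=3$, $m=2$ and $B=1$, and let slot $j$ report by randomized response whether it holds the value $j$. With $\alpha=e^\varepsilon$, the probabilities of two positive reports on inputs $(1,2,3)$ and $(0,2,3)$ have ratio $(\alpha^2+\alpha+1)/(\alpha+2)$. Hence, for $\delta=0$, we have $\eta^*\ge(\alpha+1)/(\alpha+2)>2/3=\gamma$.

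The usual proof couples a sample containing the changed record with a neighbouring sample that avoids it. For subsequences there is no such coupling. A sample that uses positions $1,\dots,k$ disagrees in its first $k$ slots with every sample that avoids position $1$.

**Our Contribution.** Let $H(t)=t-1-\log t$, and let $\theta=\theta(\varepsilon)$ be the solution of
$$H(\theta)=\varepsilon,\qquad\theta>1.$$
For example, $\theta(0.1)\approx1.52$ and $\theta(1)\approx3.15$, and $\theta=1+(1+o(1))\sqrt{2\varepsilon}$ as $\varepsilon\to0$. Put
$$K_\delta=\min\{m,\log(1/\delta)\},\qquad\Lambda=\gamma\cdot\max\{1,K_\delta/B\}^{\theta-1},$$
with $K_0=m$. We prove that
$$\eta^*=\Theta(\min\{1,\Lambda\})$$
for all $n,m,B$ and all $\delta$ below a constant, and that $\eta^*\to1$ when $\Lambda\to\infty$. Table 1 lists the main cases. We know of no earlier bound for $\mathcal S_1$ that improves on $\eta^*\le1$, and of no earlier lower bound exceeding $\gamma$.

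| Order of the sample | $\delta'$ | $\eta^*$ | Theorem |
|---|---|---|---|
| Uniformly random | $0$ | $\gamma$ | Balle et al. (2018) |
| Original | $0$ | $\gamma\,m^{\theta-1}$ | 5, 6 |
| Original | $\gamma\delta$ | $\gamma\,K_\delta^{\theta-1}$ | 5, 6 |
| Shuffled in blocks of size $B$ | $\gamma\delta$ | $\gamma\max\{1,K_\delta/B\}^{\theta-1}$ | 5, 6 |

*Table 1: Amplification from $\varepsilon$-DP to $(\varepsilon',\delta')$-DP. The last three rows hold up to constant factors and are capped at $1$.*

Our method is to study the distribution of $I$ conditioned on an output of the mechanism (Section 3). For the upper bound (Section 4) we grow an interval around the changed position until the sample inside it is sparse enough, and then resample that interval. For the lower bounds (Section 5) we exhibit outputs that push the sample towards one position at every scale. All proofs are in the appendix.

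## 3 Tools: Tilting, Compression and Pinning

**Tilted Samples.** For a weight $w(I)\ge0$, write $\Pr_w[A]=\mathsf E[w\,\mathbb 1_A]/\mathsf E[w]$. If $w(I)$ is the probability of an output event given $I$, then $\Pr_w$ is the posterior distribution of the sample.

Let $d_B(I,J)$ be the least Hamming distance between the sorted lists of $I$ and $J$ after permutations within blocks. Call a weight $\psi$ *admissible* if $\psi(I)\le e^{\varepsilon d_B(I,J)}\psi(J)$ for all $I,J$. The following lemma takes the place of the advanced joint convexity of Balle et al. (2018). It reduces amplification to a bound on tilted inclusion probabilities.

**Lemma 1.** *Suppose that for each $i\in[n]$ there is an event $G_i\subseteq\{i\in I\}$ such that $\Pr[\{i\in I\}\setminus G_i]\le\zeta$ and $\mathsf E[\psi\,\mathbb 1_{G_i}]\le\eta\,\mathsf E[\psi]$ for all admissible $\psi$. Then for every $\mathcal M$, the mechanism $\mathcal M'=\mathcal M^{\mathcal S_B}$ satisfies $\delta_{\mathcal M'}(\varepsilon')\le\eta\,\delta_{\mathcal M}(\varepsilon)+\zeta$, where $e^{\varepsilon'}=1+\eta(e^\varepsilon-1)$.*

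**Compression.** The exponent $\theta$ has the following informal explanation. Rearranging the $k$ sampled positions in an interval changes at most $k$ slots, so it changes an admissible weight by a factor of at most $e^{\varepsilon k}$. On the other hand, $k$ uniform points in $[0,1]$ follow the compressed profile $(j/k)^t$ with probability about $e^{-kH(t)}$. A private output can therefore pay for this compression when $H(t)<\varepsilon$. At the limit $t=\theta$, the first sampled position moves from about $n/m$ to about $n/m^\theta$.

The same equation appears in harmonic analysis. Beznosova and Reznikov (2011, Theorem 1.6) show that it gives the sharp integrability exponent of densities whose normalized restriction to each interval has relative entropy at most $\varepsilon$ from uniform. Power laws are extremal there too. We do not use their theorem, and rely instead on two finite-sample estimates. The first bounds the probability of compression from above.

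**Lemma 2.** *Let $t_1<\dots<t_k$ be a uniformly random $k$-subset of $[N-1]$. For any $a_1,\dots,a_k>0$,*
$$\Pr[t_j\le a_j\text{ for all }j]\le\theta^k\prod_{j=1}^k(a_j/N)^{1-1/\theta}.$$

The second shows that a slightly gentler profile costs less than $\varepsilon$ per point. For $t\ge1$, a scale $\beta>0$ and integers $l\ge1$, define
$$f(t)=t^\theta\exp\big(4(\theta-1)(t^{-1/4}-1)\big),\qquad b_l=lB+\beta f(l).$$
The function $f$ is increasing and satisfies $e^{-4(\theta-1)}t^\theta\le f(t)\le t^\theta$.

**Lemma 3.** *There is a constant $C_1\ge0$ such that the following holds with $g(l)=\varepsilon l^{3/4}/2-C_1$. Let $B,l\ge1$, $\beta>0$ and $lB\le N<b_{l+1}$. A uniformly random subset $s_1<\dots<s_{lB}$ of $[N]$ satisfies*
$$\Pr[s_j\le b_{\lceil j/B\rceil}\text{ for all }j]\ge e^{-\varepsilon lB+Bg(l)}.$$

**Pinning.** We now apply Lemma 3 to the first blocks of $I$. Fix $L\ge1$ with $LB\le m$, and choose the scale
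$$\beta=\frac{4LB}{\gamma f(L+1)}\le\frac{C_2B}{\gamma L^{\theta-1}},\qquad C_2=4e^{4(\theta-1)}.\tag{1}$$
For $l<L$ let $A_l$ be the event $\{s_{lB+1}\le b_{l+1}\}$, and let $A_L$ be the sure event.

**Lemma 4.** *For each $l\le L$, let $w_l\in[0,1]$ be a function of $s_{(l-1)B+1},\dots,s_{lB}$ that equals $1$ when $s_{lB}\le b_l$. Put $w=w_1\cdots w_L$ and $w_{>l}=w_{l+1}\cdots w_L$. Then for $1\le l\le L$,*
$$e^{-\varepsilon lB}\,\mathsf E[w_{>l}\mathbb 1_{A_l}]\le2e^{-Bg(l)}\,\mathsf E[w].$$

In our applications the left side accounts for samples that miss their first $l$ thresholds and then return to the profile. Decomposing at the first return is a standard device for pinning models (Giacomin, 2007).

## 4 Privacy Amplification Bounds

Our upper bound holds for a base mechanism with any privacy profile. It has a free parameter $K$ that trades $\varepsilon'$ against $\delta'$.

**Theorem 5.** *There is a constant $C$ with the following property. Let $\mathcal M'=\mathcal M^{\mathcal S_B}$, let $K$ be an integer with $B\le K\le m$, and let $\eta=\min\{1,C\gamma(K/B)^{\theta-1}\}$. Then*
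$$\delta_{\mathcal M'}(\varepsilon')\le\eta\,\delta_{\mathcal M}(\varepsilon)+\gamma e^{-K}\,\mathbb 1[K<m],\qquad\text{where }e^{\varepsilon'}=1+\eta(e^\varepsilon-1).$$
*In particular, $\eta^*=O(\min\{1,\Lambda\})$.*

One may take $C=2\exp(2\varepsilon+\theta+2+4\theta/(\theta-1))$. We have not tried to optimize this constant.

**Random Subsequences.** Taking $B=1$ and $K=m$ gives pure amplification with $\eta=O(m^\theta/n)$. For approximate privacy, the loss relative to the shuffled sampler is only a factor $O(\log^{\theta-1}(1/\delta))$.

Bounds for sampling without replacement have been refined for Rényi DP (Wang et al., 2019), for $f$-DP (Dong et al., 2022) and for specific mechanisms (Schuchardt et al., 2024). These analyses treat two samples that differ by an exchange of one record as neighbours, which fails for $\mathcal S_1$. The difficulty also disappears if omitted records are replaced by blanks, so that no record changes its slot, as in Steinke (2022). Work on subsampling time series (Koga et al., 2022; Schuchardt et al., 2025) concerns particular Gaussian mechanisms rather than an arbitrary order-dependent one.

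**Shuffling in Blocks.** For $K=B$, the proof of Theorem 5 gives the better constant $\eta=e^{2\varepsilon+2}\gamma$, with additive term at most $\gamma e^{-B}$. A streaming implementation therefore recovers $\eta=O(\gamma)$ by holding back $\lceil\log(1/\delta)\rceil$ sampled records at a time and releasing them in random order.

Casacuberta et al. (2022) use a full random permutation to pass between ordered and unordered neighbouring relations in their study of finite-precision sums. Shuffling is also an amplifier in its own right for local mechanisms (Erlingsson et al., 2019). Here the base mechanism is arbitrary, and shuffling serves to protect the secrecy of the sample.

## 5 Lower Bounds

The randomized membership mechanism of Balle et al. (2018) reports by randomized response whether a given value occurs in the sample. It ignores order, so it cannot show that $\eta^*$ exceeds $\gamma$. We use instead a *randomized threshold* mechanism on $\mathcal U=\{0,\dots,n\}$. On input $y$, each slot $j\le LB$ reports by randomized response whether $1\le y_j\le b_{\lceil j/B\rceil}$. This mechanism is non-interactive and locally $\varepsilon$-DP.

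**Theorem 6.** *There is a constant $c>0$ such that $\eta^*\ge c\min\{1,\Lambda\}$ for all $1\le B\le m\le n$ and $0\le\delta\le c$. Moreover, $\eta^*\to1$ along any sequence of parameters $(\delta,n,m,B)$ with $\Lambda\to\infty$.*

Thus, at any fixed sampling rate, the best pure guarantee for a random subsequence tends to $\varepsilon$ itself as $n$ grows. The theorem also shows that when $\gamma\to0$, blocks of size $\Omega(K_\delta)$ are necessary for $\eta^*=O(\gamma)$.

For $\delta=0$ the slots need not ask different questions. Consider unary encoding as in basic one-time RAPPOR (Erlingsson et al., 2014). Each record is written as an indicator vector, and each bit is flipped with probability $1/(1+e^{\varepsilon/2})$. The probability that a value $u$ produces the report $z\subseteq\mathcal U$ is then $e^{\varepsilon\mathbb 1[u\in z]}$ times a factor independent of $u$. Take the reports $z_j=\mathcal U\cap[1,b_{\lceil j/B\rceil}]$ for $j\le LB$ and $z_j=\emptyset$ otherwise. They have the same likelihood ratio as the output used in our proof, so unary encoding can replace the threshold mechanism.

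Bun et al. (2022) showed that cluster sampling can fail to amplify because the output identifies the sampled cluster. Chua et al. (2024) showed that the privacy of DP-SGD depends strongly on how batches are formed. In both cases the distribution of the sampled sets is responsible. In Theorem 6 that distribution is uniform, and only the order of presentation has changed.

**Other Positions.** Theorem 6 exposes the first record. The next result shows that the polynomial loss is not confined to the ends of the dataset.

**Theorem 7.** *There is a constant $c>0$ such that for all $m\le n$ and every $i\in[n]$ there are an $\varepsilon$-DP mechanism $\mathcal M$, two datasets differing only at position $i$, and an output whose probabilities under $\mathcal M^{\mathcal S_1}$ on these datasets have ratio at least $1+c\min\{1,m^{\theta(\varepsilon/2)}/n\}$.*

**Binary Data.** The loss also does not require a large universe or a specially designed mechanism.

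**Theorem 8.** *Let $\mathcal M$ apply randomized response to each of $m$ bits. There is a constant $c>0$ such that, for all $m\le n$, if $\mathcal M^{\mathcal S_1}$ is $\varepsilon'$-DP then $e^{\varepsilon'}\ge1+c\min\{1,\gamma m^c\}$.*

## 6 Conclusions

We have determined, up to factors depending only on $\varepsilon$, how much sampling without replacement amplifies an $\varepsilon$-DP mechanism when the sample is left in order or shuffled in blocks. Without shuffling, the sample size $m$ in the classical bound is replaced by $m^{\theta(\varepsilon)}$.

Two finer exponents remain open. For a record in the middle of the dataset, Theorems 5 and 7 place the exponent between $\theta(\varepsilon/2)$ and $\theta(\varepsilon)$. For binary randomized response we know only that it lies in $(1,\theta(\varepsilon)]$. It would also be useful to have constants small enough for numerical privacy accounting.

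## A Proofs from Section 3

*Proof of Lemma 1.* Fix datasets $x,x'$ differing at position $i$ and an output event $E$. Write $\delta_0=\delta_{\mathcal M}(\varepsilon)$. Let $\varphi(I)$ and $\varphi'(I)$ be the probabilities of $E$ under $\mathcal M'(x)$ and $\mathcal M'(x')$ given $I$, and put $\psi=(e^\varepsilon-1)\varphi'+\delta_0$.

We check that $\psi$ is admissible. By the definition of $\delta_0$, the function $F(y)=(e^\varepsilon-1)\Pr[\mathcal M(y)\in E]+\delta_0$ satisfies $F(y)\le e^\varepsilon F(y')$ whenever $y\simeq y'$. The average of $F$ over permutations within blocks has the same property and is invariant under these permutations. Its value at $(x'_{s_1},\dots,x'_{s_m})$ is $\psi(I)$, which proves admissibility.

If $i\notin I$ then $\varphi=\varphi'$. Otherwise $\varphi-\varphi'\le\min\{\psi,1\}$. Therefore
$$\mathsf E\varphi-\mathsf E\varphi'\le\mathsf E[\psi\mathbb 1_{G_i}]+\zeta\le\eta(e^\varepsilon-1)\mathsf E\varphi'+\eta\delta_0+\zeta.\qquad\square$$

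*Proof of Lemma 2.* Put $\nu=1-1/\theta$. Let $u_1<\dots<u_{N-1}$ be the order statistics of $N-1$ independent uniform points in $[0,1]$, independent of $(t_j)$. Then $\mathsf E u_t=t/N$, and $u_{t_1},\dots,u_{t_k}$ are distributed as the order statistics of $k$ independent uniform points. The function $v\mapsto\prod_jv_j^{-\nu}$ is convex. Jensen's inequality, applied conditionally on $(t_j)$, gives
$$\mathsf E\prod_j(t_j/N)^{-\nu}\le\mathsf E\prod_ju_{t_j}^{-\nu}=(1-\nu)^{-k}=\theta^k.$$
The claim follows from Markov's inequality. $\square$

*Proof of Lemma 3.* We use the following theorem of Daniels (1945). For $R\ge1$ independent uniform points in $[0,1]$ and $\lambda\ge1$, the probability that every interval $[0,t]$ contains at most $\lambda Rt$ of them is $1-1/\lambda$.

Put $k=lB$ and $\sigma=\theta-(\theta-1)(l+1)^{-1/4}$. The derivative of $\log f$ with respect to $\log t$ is $\theta-(\theta-1)t^{-1/4}$, which is at most $\sigma$ on $[1,l+1]$. Also, $H$ is convex and $H(1)=0$. Hence
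$$\frac{f(t)}{f(l+1)}\ge\Big(\frac t{l+1}\Big)^\sigma\quad(1\le t\le l+1),\qquad H(\sigma)\le\varepsilon\big(1-(l+1)^{-1/4}\big).\tag{2}$$

The sequence $r_j=s_j-j$ is uniform among nondecreasing sequences in $\{0,\dots,N-k\}$, and it suffices to ensure that $r_j\le\beta f(\lceil j/B\rceil)$ for all $j$. Let $R=\max\{N-k-B,0\}$, so that $R\le\beta f(l+1)$. We have
$$\Pr[r_k\le R]=\prod_{t=R+1}^{N-k}\frac t{t+k}\ge\binom{k+B}B^{-1}\ge(e(l+1))^{-B}.\tag{3}$$

Condition on $r_k\le R$. The sequence can now be generated by drawing $k$ uniform points with order statistics $u_1<\dots<u_k$, drawing $R$ further uniform points, and letting $r_j$ count the further points below $u_j$. By Daniels' theorem, with probability at least $1/(k+1)$ over the further points, we have $r_j\le(1+1/k)Ru_j$ whatever the values $u_j$ are. By (2), it then suffices that
$$u_j\le\kappa(j/k)^\sigma\text{ for all }j,\qquad\text{where }\kappa=\frac k{k+1}\Big(\frac l{l+1}\Big)^\sigma.$$

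The substitution $u_j=\kappa z_j^\sigma$ shows that this event has probability
$$\kappa^k\sigma^k\,\mathsf E\Big[\prod_jz_j^{\sigma-1}\cdot\mathbb 1[z_j\le j/k\text{ for all }j]\Big],\tag{4}$$
where $z_1<\dots<z_k$ are again uniform order statistics. Apply Daniels' theorem to the points $1-z_j$ with $\lambda=1+1/k$. It shows that, with probability $1/(k+1)$, we have $z_j\le j/(k+1)$ for all $j$.

The variable $-\sum_j\log z_j$ is distributed as a sum of $k$ independent standard exponentials. By Chernoff's bound it exceeds $k+4k^{2/3}$ with probability at most
$$e^{-kH(1+4k^{-1/3})}\le e^{-1.6k^{1/3}}\le\frac1{2k+2},$$
where we used $H(1+h)\ge h^2/(2+2h)$. Since $\kappa^k\ge e^{-1-\theta B}$, the quantity (4) is at least
$$\frac1{2k+2}\exp\big(-1-\theta B-kH(\sigma)-4\theta k^{2/3}\big).$$

Multiply this by $1/(k+1)$ and by (3), and use (2). The logarithm of the required probability is at least
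$$-\varepsilon lB+2^{-1/4}\varepsilon Bl^{3/4}-O(Bl^{2/3}).$$
For a suitable $C_1$ this is at least $-\varepsilon lB+Bg(l)$. $\square$

*Proof of Lemma 4.* Let $l<L$ and condition on $s_{lB+1},\dots,s_m$. These values determine $w_{>l}$ and $A_l$, and the first $lB$ positions form a uniform subset of $[s_{lB+1}-1]$. On $A_l$, Lemma 3 shows that $w_1=\dots=w_l=1$ with conditional probability at least $e^{-\varepsilon lB+Bg(l)}$. Thus $\mathsf E[w]\ge e^{-\varepsilon lB+Bg(l)}\,\mathsf E[w_{>l}\mathbb 1_{A_l}]$.

For $l=L$, use the convention $s_{m+1}=n+1$. The nonnegative variable $s_{LB+1}-(LB+1)$ has mean $(LB+1)(n-m)/(m+1)\le2LB/\gamma$. By (1) and Markov's inequality, $s_{LB+1}\le b_{L+1}$ with probability at least $1/2$. Applying Lemma 3 on this event gives $\mathsf E[w]\ge\frac12e^{-\varepsilon LB+Bg(L)}$. $\square$

## B Proofs from Section 4

*Proof of Theorem 5.* The case $\eta=1$ follows from Lemma 1 with $G_i=\{i\in I\}$. For the other case, fix $i$ and an admissible $\psi$.

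Label the positions $1,\dots,n$ in order of increasing distance from $i$, breaking ties arbitrarily. Then $i$ has label $1$, and the first $N$ labels always form an interval of positions. Let $t_1<\dots<t_m$ be the labels of $I$, let $t_{m+1}=n+1$, and put $N_k=t_{k+1}-1$. Write $\mathcal F_k$ for the information $(t_{k+1},\dots,t_m)$. Given $\mathcal F_k$, the set $\{t_1,\dots,t_k\}$ is a uniform $k$-subset of $[N_k]$.

We need two facts about samples $I,J$ that agree on $\mathcal F_k$.

(a) We have $d_B(I,J)\le k$. Indeed, the samples agree outside an interval containing $k$ elements of each, so their sorted lists agree outside $k$ consecutive slots.

(b) If $k=B$ and $J$ is obtained from $I$ by exchanging one element, then $d_B(I,J)\le2$. Indeed, the $B$ slots meet at most two blocks. For some $q$, one block receives the $q$ smallest of the $B$ positions and the other receives the rest. Each of these two sets changes in at most one element.

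*A stopping rule.* Let $\nu=1-1/\theta$ and $\theta_j=\theta+2/(\nu j)$. Define thresholds $a_1=\dots=a_B\le\dots\le a_K$ by $a_K=K/(e^2\gamma)$ and, if $K>B$,
$$\log\frac{a_{B+1}}{a_B}=\frac{\theta_1+\dots+\theta_B}B,\qquad\log\frac{a_{k+1}}{a_k}=\frac{\theta_k}k\quad(B<k<K).$$
For $B<k\le K$ these choices give
$$\sum_{j<k}\log\frac{a_k}{a_j}=\sum_{j=B}^{k-1}j\log\frac{a_{j+1}}{a_j}=\sum_{j<k}\theta_j.\tag{5}$$
We also have $\log(a_{k+1}/a_k)\ge1/k$ for $B\le k<K$, and $\log(a_K/a_B)\le\theta+4/\nu+\theta\log(K/B)$. Hence, for $B\le k\le K$,
$$\frac k{a_k}\le\frac B{a_B}\le e^{\theta+2+4/\nu}\,\gamma\,(K/B)^{\theta-1}.\tag{6}$$
Let $\tau$ be the least $k\in\{B,\dots,K\}$ with $N_k\ge a_k$, and let $\tau=\infty$ if there is none. Set $G_i=\{i\in I,\ \tau<\infty\}$.

*The case $\tau=B$.* Condition on $\mathcal F_B$ with $N=N_B\ge a_B$. Let $\Sigma_1$ and $\Sigma_0$ be the sums of $\psi$ over the compatible samples that contain and avoid $i$, respectively. In a sample of the first kind we can exchange $i$ for any of the $N-B$ unused labels in $[N]$. Each sample of the second kind arises in this way $B$ times. By (b), $(N-B)\Sigma_1\le e^{2\varepsilon}B\Sigma_0$, and so $N\Sigma_1\le e^{2\varepsilon}B(\Sigma_0+\Sigma_1)$. Averaging gives
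$$\mathsf E\big[\psi\,\mathbb 1[i\in I,\tau=B]\big]\le e^{2\varepsilon}\frac B{a_B}\,\mathsf E[\psi].$$

*The case $\tau=k>B$.* Condition on $\mathcal F_k$ with $N_k\ge a_k$. By (a), $\psi\le e^{\varepsilon k}\,\mathsf E[\psi\mid\mathcal F_k]$. The event $i\in I$ has conditional probability $k/N_k\le B/a_B$. Given this event, $\{N_1,\dots,N_{k-1}\}$ is a uniform $(k-1)$-subset of $[N_k-1]$.

For $\tau=k$ we need $N_j<a_j$ for all $j<k$, including $j<B$ because $N_j\le N_B<a_B=a_j$. By Lemma 2 and (5), this has probability at most
$$\theta^{k-1}\exp\Big(-\nu\sum_{j<k}\theta_j\Big)=e^{-\varepsilon(k-1)}\exp\Big(-2\sum_{j<k}\frac1j\Big)\le\frac{e^{-\varepsilon(k-1)}}{k^2}.$$
Therefore $\mathsf E[\psi\,\mathbb 1[i\in I,\tau=k]]\le e^\varepsilon k^{-2}(B/a_B)\,\mathsf E[\psi]$. Summing over all finite values of $\tau$ and using (6),
$$\mathsf E[\psi\mathbb 1_{G_i}]\le2e^{2\varepsilon}\frac B{a_B}\,\mathsf E[\psi]\le C\gamma(K/B)^{\theta-1}\,\mathsf E[\psi].$$

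*The case $\tau=\infty$.* This cannot occur if $K=m$, because $N_m=n\ge a_m$. If $K<m$ and $i\in I$, it requires $K$ other sampled labels to lie in $\{2,\dots,\lceil a_K\rceil\}$, a set with fewer than $a_K$ elements. Given $i\in I$, any $K$ other labels are all sampled with probability at most $\gamma^K$. Thus
$$\Pr[i\in I,\tau=\infty]\le\gamma\,\frac{(\gamma a_K)^K}{K!}\le\gamma e^{-K}.$$

Lemma 1 now gives the bound on the privacy profile. For the bound on $\eta^*$, take $K=\max\{B,\lceil K_\delta\rceil\}$. $\square$

## C Proofs from Section 5

*Proof of Theorem 6.* Take $x=(1,2,\dots,n)$ and $x'=(0,2,\dots,n)$. Let $C_3=\varepsilon+C_1+2$ and $L=\lfloor K_\delta/(2C_3B)\rfloor$, and suppose for now that $L\ge1$. Use the randomized threshold mechanism with the scale (1), and let $E$ be the event that all $LB$ reports are positive.

Given $I$, the probability of $E$ does not depend on the permutations within blocks. On input $x$ it is $p^{LB}w(I)$, where
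$$w(I)=\exp\big(-\varepsilon\,\#\{j\le LB:s_j>b_{\lceil j/B\rceil}\}\big).$$
On input $x'$ it is smaller by a factor $e^{-\varepsilon}$ if $1\in I$, and is the same otherwise. Hence the unconditional probabilities $P$ and $P'$ of $E$ satisfy
$$P'=P\big(1-(1-e^{-\varepsilon})\rho\big),\qquad\rho=\Pr\nolimits_w[1\in I].$$
Lemma 4 with $l=L$ gives $P\ge e^{-C_3LB}\ge\sqrt\delta$. By the definition of $\eta^*$,
$$1+\eta^*(e^\varepsilon-1)\ge\frac{P-\gamma\delta}{P'}\ge\frac{1-\gamma\sqrt\delta}{1-(1-e^{-\varepsilon})\rho}.\tag{7}$$

It remains to bound $\rho$ from below. For each integer $q\ge1$, choose an integer $l_q>q$, depending only on $q$ and $\varepsilon$, such that
$$\sum_{l\ge l_q}2e^{\varepsilon q-g(l)}\le\frac1{q+1}.$$
Suppose $L\ge l_q$, and let $\lambda$ be the least $l\in\{q,\dots,L\}$ for which $A_l$ holds. If $\lambda=l$, then every slot in blocks $q+1,\dots,l$ misses its threshold, so $w\le e^{-\varepsilon(l-q)B}w_{>l}$. By Lemma 4,
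$$\Pr\nolimits_w[\lambda=l]\le2e^{B(\varepsilon q-g(l))}.$$
The exponent is negative for $l\ge l_q$, so $\Pr_w[\lambda<l_q]\ge q/(q+1)$ for every $B$.

When $\lambda<l_q$ we have $\lambda<L$, and therefore
$$s_{qB}\le s_{\lambda B+1}-(\lambda-q)B\le(q+1)B+\beta f(l_q).$$
So under $\Pr_w$ the expected number of sampled positions up to $(q+1)B+\beta f(l_q)$ is at least $q^2B/(q+1)$.

If $t\in I$ and $1\notin I$, replacing $t$ by $1$ does not increase any entry of the sorted list, and so does not decrease $w$. Hence $\Pr_w[t\in I]\le\rho$ for every position $t$. Together with (1), this yields
$$\rho\ge\frac q{q+1}\cdot\frac q{q+1+C_2f(l_q)/(\gamma L^{\theta-1})}.\tag{8}$$

If $L\ge l_1$, then $\gamma L^{\theta-1}=\Theta(\Lambda)$, and (8) with $q=1$ gives $\rho=\Omega(\min\{1,\Lambda\})$. Since $\min\{1,\Lambda\}\ge\gamma$, inequality (7) proves the first claim when $\delta$ is below a suitable constant.

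If $L<l_1$, then $\Lambda=O(\gamma)$ and we use randomized membership for the value $1$. A positive report has probability $(1-p)(1+\gamma(e^\varepsilon-1))$ on $x$ and $1-p$ on $x'$. This gives $\eta^*\ge\gamma(1-\delta/(2p-1))$, which again suffices.

Finally, if $\Lambda\to\infty$ then $L\to\infty$, $\gamma L^{\theta-1}\to\infty$ and $\delta\to0$. By (8), $\liminf\rho\ge(q/(q+1))^2$ for every $q$. Thus $\rho\to1$, and (7) gives $\eta^*\to1$. $\square$

*Proof of Theorem 7.* For $m\le2$, randomized membership suffices. Let $m\ge3$ and $L=\lfloor(m-1)/2\rfloor$. Define $f$, $g$, $\beta$ and $b_l$ as in Section 3, with $(\varepsilon/2,n-1,m-1,2)$ in place of $(\varepsilon,n,m,B)$. By (1), $\beta=O(n/m^{\theta(\varepsilon/2)})$ and $b_{L+1}\ge n$.

*The mechanism.* Identify positions with $\mathbb Z_n$ and slots with $\mathbb Z_m$, and let $\mathcal U=\mathbb Z_n\cup\{\bot\}$. For $y\in\mathcal U^m$, a slot $j$ and $1\le l\le L$, let $J_{j,l}$ be the closed arc of $\mathbb Z_n$ running upwards from $y_{j-l}$ to $y_{j+l}$, with $\bot$ read as $i$. Say that test $l$ passes if this arc contains $i$ and has length at most $b_l$. Put
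$$W_{j,i}(y)=e^{-\varepsilon\,\#\{\text{failed tests}\}},\qquad\psi(y)=\sum_{j\in\mathbb Z_m}e^{\varepsilon\mathbb 1[y_j=\bot]}\,W_{j,i}(y).$$
For fixed $j$, the pairs $\{j-l,j+l\}$ are disjoint and avoid $j$. One substitution therefore changes each summand, and hence $\psi$, by a factor of at most $e^\varepsilon$.

Let $\mathcal M(y)$ output $1$ with probability $\psi(y)/(2me^\varepsilon)$, and $0$ otherwise. These probabilities are at most $1/2$, so their complements also change by a factor of at most $e^\varepsilon$. Thus $\mathcal M$ is $\varepsilon$-DP.

*The likelihood ratio.* Take $x=(1,\dots,n)$, and obtain $x'$ by replacing the entry $i$ by $\bot$. Evaluate all weights at $y=(s_1,\dots,s_m)$. The ratio of the probabilities of output $1$ on $x'$ and $x$ is
$$1+(e^\varepsilon-1)\frac{\mathsf E\sum_jW_{j,i}\,\mathbb 1[s_j=i]}{\mathsf E\sum_jW_{j,i}}.$$
A rotation of $\mathbb Z_n$ preserves the law of $I$ and shifts the slots cyclically. Hence neither the numerator nor the denominator depends on $i$. Summing both over $i$, the fraction equals
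$$\frac{\mathsf E[w]}{\mathsf E\sum_iW_{j,i}},\qquad w=W_{j,s_j},$$
where $j$ is now a uniformly random slot.

The $m$ cyclic gaps of $I$, read from $s_j$, form a uniformly random composition of $n$ into $m$ positive parts. In particular they are exchangeable. List them alternately from the right and from the left of $s_j$, moving outwards. Their partial sums $t_1<\dots<t_{m-1}$ form a uniform $(m-1)$-subset of $[n-1]$, and $J_{j,l}$ has length $t_{2l}$. Each of these arcs contains $s_j$. So $w=\prod_lw_l$, where $w_l=1$ if $t_{2l}\le b_l$ and $w_l=e^{-\varepsilon}$ otherwise. Lemma 4 applies to this weight and the subset $(t_k)$.

Classify each $i$ by the number $l\in\{0,\dots,L\}$ of tests that fail before the first passing test, with $l=L$ if all fail. In class $l$ we have $W_{j,i}\le e^{-\varepsilon l}w_{>l}$, where $w_{>0}=w$. If $l<L$ and the class is nonempty, then $t_{2l+2}\le b_{l+1}$ and the class lies in $J_{j,l+1}$. In that case $A_l$ holds and the class has at most $b_{l+1}+1$ elements. Both conclusions also hold for $l=L$. By Lemma 4,
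$$\mathsf E\sum_iW_{j,i}\le\Big(b_1+1+\sum_{l=1}^L2(b_{l+1}+1)e^{-2g(l)}\Big)\mathsf E[w]=O(1+\beta)\,\mathsf E[w].$$
The likelihood ratio is therefore $1+\Omega(1/(1+\beta))$, as claimed. $\square$

*Proof of Theorem 8.* Write bits as signs and put $\mu=2p-1$. Fix an integer $T\ge2$ with $(1+\mu)^{\sqrt T/8}\ge e^8\sqrt T$, and let $K=\min\{m,\lfloor(3T\gamma)^{-T}\rfloor\}$. We show that $e^{\varepsilon'}-1=\Omega(\min\{1,\gamma m^{1/T}\})$.

Let $k_0\ge T$ be a large constant, to be fixed below. If $K<k_0$, then $\min\{1,\gamma m^{1/T}\}=O(\gamma)$. In this case compare the all-negative dataset with a neighbour. The all-positive output has likelihood ratio $1+\gamma(e^\varepsilon-1)$, which suffices.

Assume $K\ge k_0$. Let $\omega_j=\omega\lceil j/T\rceil^{1/T}$, where $\omega$ is determined by $(1+2/T)\omega_{K+1}=1/\gamma$. Then
$$T\le\omega\le\frac2{\gamma K^{1/T}}.\tag{9}$$
Cut an initial segment of $[n]$ into consecutive cells $D_1,\dots,D_K$ of sizes $h_j=\lceil\omega_j\rceil\le(1+1/T)\omega_j$. They fit because their total size is at most $K/\gamma\le n$. Let $D_{K+1}$ be the rest of $[n]$, and put $c_k=h_1+\dots+h_k$. Call a slot $j\le K$ a *contact* if $s_j\in D_j$, and let $w(I)=(1+\mu)^{\#\text{contacts}}$.

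*Averaging over inputs and outputs.* Draw independent uniform signs $\xi_1,\dots,\xi_{K+1}$, and let $x$ equal $\xi_j$ on $D_j$. Let $z_j=\xi_j$ for $j\le K$, and let the other $z_j$ be fresh uniform signs. Given $I$, the probability of output $z$ on input $x$ is $2^{-m}\prod_j(1+\mu x_{s_j}z_j)$. We claim that its average over the signs is $2^{-m}w(I)$.

The factors with $j>K$ average to $1$, and each contact contributes $1+\mu$. Each remaining factor is $1+\mu\xi_j\xi_{\pi(j)}$, where $s_j\in D_{\pi(j)}$ and $\pi(j)\ne j$. The edges $\{j,\pi(j)\}$ form a forest, since a cycle would be a periodic orbit of length at least two of the nondecreasing map $\pi$. Every nonempty set of these edges has a leaf. So all nonconstant terms in the expanded product average to zero, which proves the claim.

Now obtain $x'$ by flipping one position $i\in D_j$, where $j\le K$. The same calculation applies, except that a contact with $s_j=i$ contributes $1-\mu=e^{-\varepsilon}(1+\mu)$. Averaging the $\varepsilon'$-DP inequality over the signs gives
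$$e^{-\varepsilon'}\le1-(1-e^{-\varepsilon})\Pr\nolimits_w[s_j=i].\tag{10}$$

*The gain from contacts.* Let $1\le k\le K$ and $c_k\le N\le(1+3/T)k\omega_{k+1}$. We claim that a uniform $k$-subset of $[N]$ satisfies
$$\mathsf E(1+\mu)^{\#\text{contacts}}\ge e^{k/T-T-8}.\tag{11}$$

First consider a uniform $T$-subset of $T$ cells of equal size $h\ge2$. The number of points in the first $j$ cells is hypergeometric, with mean and mode $j$ and variance at most $T/4$. By Chebyshev's inequality it equals $j$ with probability at least $1/(4\sqrt T)$. Given this, cell $j$ is occupied with probability at least $1/2$, and then $j$ is a contact. The expected number of contacts is thus at least $\sqrt T/8$. By Jensen's inequality and $T!\le e\sqrt T(T/e)^T$, the total weight of all these subsets is at least
$$\binom{Th}T(1+\mu)^{\sqrt T/8}\ge e^7\big(e(h-1)\big)^T.$$

To prove (11), count only those subsets that put $T$ points in each complete group of $T$ equal cells among $D_1,\dots,D_k$, and one point in each leftover cell. Their total weight is at least $e^{7\lfloor k/T\rfloor-T}\prod_{j\le k}e(h_j-1)$. Divide by $\binom Nk\le(eN/k)^k$, and use
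$$\frac{h_j-1}{N/k}\ge e^{-5/T}\Big(\frac j{k+T}\Big)^{1/T},\qquad\prod_{j\le k}\frac j{k+T}\ge e^{-k-T}.$$
This gives (11).

*The first contact.* Let $T\le k<K$, and condition on $s_{k+1},\dots,s_m$ with $s_{k+1}\in D_{k+1}$. Then $N=s_{k+1}-1$ lies in the range covered by (11). If the first contact is $k+1$, the first $k$ slots contribute a factor $1$ to $w$. Comparing with (11),
$$\Pr\nolimits_w[\text{the first contact is }k+1]\le e^{T+8-k/T}.$$

Next, with the convention $s_{m+1}=n+1$, the variable $s_{K+1}$ has mean $(1+O(1/K))K/\gamma$, and its variance is at most its squared mean divided by $K+1$. If $k_0$ is large, Chebyshev's inequality puts $N=s_{K+1}-1$ in the range of (11) for $k=K$ with probability at least $1/2$. Hence
$$\Pr\nolimits_w[\text{no contact}]\le1/\mathsf E[w]\le2e^{T+8-K/T}.$$

For large enough $k_0$, it follows that with $\Pr_w$-probability at least $1/2$ some slot $j\le k_0$ is a contact. The first $k_0$ cells contain $O(\omega)$ positions. So there are $j\le k_0$ and $i\in D_j$ with $\Pr_w[s_j=i]=\Omega(1/\omega)$. By (9) and (10),
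$$e^{\varepsilon'}-1=\Omega(\gamma K^{1/T})=\Omega(\min\{1,\gamma m^{1/T}\}).\qquad\square$$
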